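# A direct proof of the extended bare-simulation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended bare-simulation theorem of Broniatowski & Stummer expresses the constrained minimum of a continuous function as the exponential rate of a simulable expectation. Its known proof combines a multidimensional large-deviation theorem with Varadhan's lemma. We give a short, self-contained proof which uses neither. The upper bound comes from finitely many straight lines below a convex function of one variable, and the lower bound from one change of measure. The same two estimates cover both base-divergence methods, maximization, and constraint sets inside a simplex. We also show that a finiteness assumption, left implicit in the original compact case, cannot be dropped.

**Index Terms.** Bare simulation, $\varphi$-divergences, scaled Bregman distances, constrained optimization, Cramér transform.

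## I. Introduction

In [1], Broniatowski & Stummer showed that the minimum of a continuous function $\Phi$ over a possibly non-convex set $\Omega\subset\mathbb R^K$ can be recovered from a random vector $\mathbf X_n$ of $K$ independent block sums:

$$\inf_{\mathbf Q\in\Omega}\Phi(\mathbf Q)=-\lim_{n\to\infty}\frac1n\log\mathbb E\Big[e^{\,n(D(\mathbf X_n)-\Phi(\mathbf X_n))}\,\mathbf 1_\Omega(\mathbf X_n)\Big].\tag{1}$$

Here $D$ is a *base divergence* tied to the distribution of the summands, and the integrand is read as zero outside $\Omega$. This is Theorem 22 of [1], the central result of that paper. It extends their narrow-sense method [2], which treats $\Phi=D$.

The proof in [1] has three steps. The *first* is a large-deviation theorem for $\mathbf X_n$ in $\mathbb R^K$ with rate function $D$, imported from [2]. The *second* is Varadhan's lemma (cf. Varadhan [3], Dembo & Zeitouni [4]), for an exponent which the factor $\mathbf 1_\Omega$ makes discontinuous. In the *third*, $D$ cancels. For Bregman base divergences and for subsets of a simplex, further large-deviation theorems take over the first step.

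Our starting point is that $\Phi$ and $\Omega$ can be removed before any probability is estimated. If $\mu:=\inf_\Omega\Phi$, then the hypothesis $\Phi\ge D-c_1$ of [1] gives

$$D-\Phi\ \le\ \min\{D-\mu,\ c_1\}\ =\ \min\{D,\ \mu+c_1\}-\mu\qquad\text{on }\Omega.\tag{2}$$

Thus the upper bound concerns only the capped function $\min\{D,\mu+c_1\}$. That function can be handled one coordinate at a time, with no covering of $\mathbb R^K$, no exponential tightness and no attention to the boundary of $\Omega$. The lower bound needs only one interior point of $\Omega$ at a time.

Accordingly, this paper has three goals:

- **(G1)** to prove Theorem 22 of [1], together with its Bregman and maximization versions (Theorems 30, 32, 34), without invoking any large-deviation result;
- **(G2)** to make explicit the finiteness assumption needed in the compact case;
- **(G3)** to obtain the simplex versions (Theorems 52, 54, 55, 58 of [1]) from the same estimates.

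The individual devices are classical. Bounding by exponential moments of linear functions goes back to Chernoff [5]. Combining several such bounds to control a Cramér transform is also common in learning theory, see e.g. Hellström & Guedj [6]. The change of measure is Cramér's [7], and the truncation we use is the one in the proof of Theorem 2.2.3 of [4]. For a different short route to Cramér's theorem on the line, see Cerf & Petit [8]. The work closest to our upper bound is Jansen et al. [9], who derive Varadhan's upper bound for merely measurable exponents from a large-deviation principle with continuous rate function. Our contribution is the reduction (2) and the resulting direct proof.

Section II fixes the simulation scheme. Section III states the main theorem and the two estimates behind it, and addresses (G1) and (G2). Section IV addresses (G3). The proofs are collected in Appendix A.

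## II. Simulation Scheme and Base Divergences

Fix $\mathbf P=(p_1,\dots,p_K)\in\mathbb R^K_{>0}$, and put $M:=\sum_kp_k$ and $\widetilde p_k:=p_k/M$. As in [1], the block sizes are $n_k:=\lfloor n\widetilde p_k\rfloor$ for $k<K$ and $n_K:=n-\sum_{k<K}n_k$, with $n$ so large that all are positive. Clearly

$$|n_k-n\widetilde p_k|\le K.\tag{3}$$

Let $\zeta_1,\dots,\zeta_K$ be probability distributions on $\mathbb R$. Take $n$ independent random variables, of which $n_k$ form block $k$ and have distribution $\zeta_k$. With $S_k$ the sum over block $k$, define

$$\mathbf X_n:=\frac Mn\,(S_1,\dots,S_K).$$

The cumulant generating functions, their Cramér transforms and the base divergence are

$$\Lambda_k(z):=\log\int e^{zy}\,d\zeta_k(y),\qquad\psi_k(t):=\sup_{z\in\mathbb R}\big(zt-\Lambda_k(z)\big),\qquad D(\mathbf Q):=\sum_{k=1}^K\widetilde p_k\,\psi_k\Big(\frac{q_k}{p_k}\Big).$$

We write $\operatorname{dom}$ for the set on which a function is finite. Each $\psi_k$ is a supremum of affine functions, one of which is zero. Hence it is nonnegative, convex and lower semicontinuous. On the interval $\operatorname{dom}\psi_k$, convexity also gives upper semicontinuity, endpoints included. Therefore *$\psi_k$ is continuous on $\operatorname{dom}\psi_k$, and $D$ is continuous on $\operatorname{dom}D$.*

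Our only standing assumption is the following.

**Condition 1.** Each $\psi_k$ vanishes at some point.

It holds in both settings of [1].

**Example 2 (Base-Divergence-Method 1).** Let $\varphi$ be a divergence generator with $\varphi(1)=0$ such that $M\varphi$ is the Cramér transform of a distribution $\zeta$, as required by Condition 5 of [1]. Take $\zeta_k:=\zeta$ for all $k$. Then $\psi_k(1)=0$, and

$$D(\mathbf Q)=\sum_kp_k\,\varphi(q_k/p_k)=D_\varphi(\mathbf Q,\mathbf P).$$

Here $\mathbf X_n$ is the vector $M_{\mathbf P}\cdot\boldsymbol\xi_n^{\widetilde{\mathbf W}}$ of [1].

**Example 3 (Base-Divergence-Method 2).** Keep $\varphi$ and $\zeta$, and let $\Lambda$ be the cumulant generating function of $\zeta$. Fix $\mathbf Q^{**}$ such that $\varphi$ is differentiable at each $t_k^{**}:=q_k^{**}/p_k$. Put $\tau_k:=M\varphi'(t_k^{**})$.

The function $\Lambda$ is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. A proper lower semicontinuous convex function equals its double Legendre transform [10, Theorem 12.2]. Hence

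$$\Lambda(\tau_k)=\sup_t\big(\tau_kt-M\varphi(t)\big)=\tau_kt_k^{**}-M\varphi(t_k^{**})<\infty.$$

Take $d\zeta_k(y):=e^{\tau_ky-\Lambda(\tau_k)}d\zeta(y)$. Then $\Lambda_k(z)=\Lambda(z+\tau_k)-\Lambda(\tau_k)$, so that

$$\psi_k(t)=M\big[\varphi(t)-\varphi(t_k^{**})-\varphi'(t_k^{**})(t-t_k^{**})\big].$$

This vanishes at $t_k^{**}$. Now $D$ is the scaled Bregman distance $D^{SBD}_{\varphi,\mathbf P}(\cdot,\mathbf Q^{**})$, and $\mathbf X_n$ is the vector $M_{\mathbf P}\cdot\boldsymbol\xi_n^{\widetilde{\mathbf V}}$ of [1].

## III. Bare-Simulation Optimization on Constraint Sets with Non-Void Interior

### A. Minimization

**Theorem 4.** *Assume Condition 1. Let $\Omega\subset\mathbb R^K$ be a Borel set with*

$$\operatorname{cl}(\Omega)=\operatorname{cl}(\operatorname{int}\Omega),\qquad\operatorname{int}\Omega\ne\emptyset,\tag{4}$$

*and let $\Phi:\Omega\to\mathbb R$ be continuous.*

*(a) If $\Omega$ is compact and $D$ is finite on $\Omega$, then (1) holds and the infimum is attained.*

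*(b) If $\Phi\ge D-c_1$ on $\Omega$ for some $c_1\in\mathbb R$, then (1) holds.*

With Examples 2 and 3, this gives Theorems 22 and 30 of [1], respectively.

**Remark 5.** The finiteness of $D$ on $\Omega$ is not written in part (a) of those theorems. It is implicit in the proof, which treats (a) as a special case of (b), and the hypothesis of (b) forces $D<\infty$ on $\Omega$. Without it, (a) is false, as the next example shows.

**Example 6.** Take $K=1$ and $\mathbf P=1$ in Example 2.

(i) Let $\zeta$ be Poisson with mean $1$, so that $\varphi(t)=t\log t-t+1$ for $t\ge0$. Let $\Omega=[-1,1]$ and $\Phi(q)=q$. Since $\mathbf X_n\ge0$, the expectation in (1) is the same as for the set $[0,1]$. By Theorem 4, the right-hand side of (1) is therefore $0$. The left-hand side is $-1$.

(ii) Even $\Omega\subset\operatorname{cl}(\operatorname{dom}D)$ does not suffice. Let $\zeta$ be exponential with mean $1$, so that $\varphi(t)=t-1-\log t$ for $t>0$. Let $\Omega=[0,1]$ and $\Phi=0$. The density of $\mathbf X_n$ is $n^nt^{n-1}e^{-nt}/(n-1)!$. For every $n$, the expectation in (1) is thus

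$$\frac{n^ne^{-n}}{(n-1)!}\int_0^1\frac{dt}t=\infty.$$

This is a divergent Shtarkov integral, of the kind studied by Grünwald & Harremoës [11].

### B. Maximization

Applying Theorem 4 to $-\Phi$ gives Theorems 32 and 34 of [1].

**Corollary 7.** *In Theorem 4, replace the inequality in (b) by $\Phi\le c_1-D$. Then in both cases*

$$\sup_{\mathbf Q\in\Omega}\Phi(\mathbf Q)=\lim_{n\to\infty}\frac1n\log\mathbb E\Big[e^{\,n(D(\mathbf X_n)+\Phi(\mathbf X_n))}\,\mathbf 1_\Omega(\mathbf X_n)\Big],$$

*and in case (a) the supremum is attained.*

### C. The Two Underlying Estimates

**Proposition 8.** *Assume Condition 1.*

*(a) For every $L\in[0,\infty[$,*

$$\limsup_{n\to\infty}\frac1n\log\mathbb E\Big[e^{\,n\min\{D(\mathbf X_n),\,L\}}\,\mathbf 1_{\operatorname{dom}D}(\mathbf X_n)\Big]\le0.$$

*(b) If a Borel function $G:\mathbb R^K\to[-\infty,\infty[$ is finite and continuous at a point $\mathbf Q\in\operatorname{int}(\operatorname{dom}D)$, then*

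$$\liminf_{n\to\infty}\frac1n\log\mathbb E\big[e^{\,nG(\mathbf X_n)}\big]\ge G(\mathbf Q)-D(\mathbf Q).$$

Proposition 8 and Theorem 4 are proved in Appendix A.

**Remark 9.** The proofs do not use light tails of $\zeta_k$, nor differentiability or strict convexity of $\psi_k$. In particular, they cover the generators with affine pieces admitted in [1]. At points inside such a piece, no ordinary exponential tilt of $\zeta_k$ has the required mean, which is why the proof of Proposition 8(b) truncates.

## IV. Bare-Simulation Optimization with Constant-Component-Sum Side Constraint

Fix $A>0$ and let $\mathbb S^K$ be the probability simplex. Following Section VIII of [1], we take Example 3 with a power generator $\varphi=\widetilde c\,\varphi_\gamma$, where $\widetilde c>0$ and $\gamma\in\mathbb R\setminus\,]1,2[$. Thus $\varphi_\gamma(1)=0$, and for $t>0$

$$\varphi_\gamma'(t)=\frac{t^{\gamma-1}-1}{\gamma-1}\quad(\gamma\ne1),\qquad\varphi_1'(t)=\log t.$$

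For $\gamma=2$ this formula holds on all of $\mathbb R$. For $\gamma>2$ the generator is continued to $t\le0$ by its tangent at $0$. The domain of $\varphi_\gamma$ is $]0,\infty[$ for $\gamma\le0$, $[0,\infty[$ for $0<\gamma\le1$, and $\mathbb R$ for $\gamma\ge2$.

The vector $\mathbf Q^{**}$ has positive components, except that it is arbitrary if $\gamma=2$. The choice $\mathbf Q^{**}=\mathbf P$ gives Method 1. Define

$$\pi(\mathbf x):=\frac{A\,\mathbf x}{x_1+\dots+x_K},\qquad J(\mathbf Q):=\inf_{m\ne0}D(m\mathbf Q).$$

If the denominator vanishes, $\pi(\mathbf x)$ counts as lying outside every constraint set. The function $J$ is the base function of [1] for this setting (see Remarks 42 and 48 there). It is written $F_{\gamma,\widetilde c,A}(D_{\widetilde c\varphi_\gamma}(\cdot,\mathbf P))$ in Method 1, where $M=1$, and $\breve D^{SBD}_{\widetilde c\varphi_\gamma,\mathbf P}(\cdot,\mathbf Q^{**})$ in Method 2.

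**Theorem 10.** *Let $\Omega\subset(A\cdot\mathbb S^K)\cap\operatorname{dom}D$ be a Borel set satisfying (4) in the relative topology, and let $\Phi:\Omega\to\mathbb R$ be continuous. Suppose that $\Omega$ is compact, or that $\Phi\ge J-c_1$ on $\Omega$ for some $c_1\in\mathbb R$. Then, with $\mathbf Y_n:=\pi(\mathbf X_n)$,*

$$\inf_{\mathbf Q\in\Omega}\Phi(\mathbf Q)=-\lim_{n\to\infty}\frac1n\log\mathbb E\Big[e^{\,n(J(\mathbf Y_n)-\Phi(\mathbf Y_n))}\,\mathbf 1_\Omega(\mathbf Y_n)\Big].$$

*In the compact case the infimum is attained.*

The set $(A\cdot\mathbb S^K)\cap\operatorname{dom}D$ is exactly $\widetilde{\mathcal M}_\gamma$ of [1]. Hence Theorem 10 gives Theorems 52 and 55 there. Applied to $-\Phi$, it gives Theorems 54 and 58. Its proof is in Appendix A.

## Appendix A: Proofs

**Proof of Proposition 8(a).** Fix $\varepsilon>0$. We first find, for each $k$, a finite set $F_k\subset\operatorname{dom}\Lambda_k$ such that

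$$\min\{\psi_k(t),\,L/\widetilde p_k\}\ \le\ 2\varepsilon+\max_{z\in F_k}\big(zt-\Lambda_k(z)\big)\qquad\text{for all }t\in\operatorname{dom}\psi_k.\tag{5}$$

Let $t_0$ be a zero of $\psi_k$. By convexity, $\psi_k$ takes each positive value at most once on either side of $t_0$. So there are only finitely many points $s$ at which $\psi_k(s)$ is a positive integer multiple of $\varepsilon$ not exceeding $L/\widetilde p_k$. For each such $s$, the definition of $\psi_k$ provides a line $\ell_s(t)=z_st-\Lambda_k(z_s)$ below $\psi_k$ with $\ell_s(s)>\psi_k(s)-\varepsilon$. Let $F_k$ consist of $0$ and these slopes $z_s$.

Given $t\in\operatorname{dom}\psi_k$, round the left-hand side of (5) down to a multiple $u$ of $\varepsilon$. If $u=0$, then $z=0$ gives (5). Otherwise, by continuity, $\psi_k(s)=u$ for some $s$ between $t_0$ and $t$. Since $\ell_s(t_0)\le0<\ell_s(s)$, the line $\ell_s$ increases in the direction from $t_0$ to $t$. Thus $\ell_s(t)\ge\ell_s(s)>u-\varepsilon$, and (5) follows.

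Now apply (5) at $t=S_k/(n\widetilde p_k)$, and use $\min\{\sum_ka_k,L\}\le\sum_k\min\{a_k,L\}$ for $a_k\ge0$. This gives

$$e^{\,n\min\{D(\mathbf X_n),\,L\}}\,\mathbf 1_{\operatorname{dom}D}(\mathbf X_n)\ \le\ e^{2n\varepsilon}\prod_{k=1}^K\sum_{z\in F_k}e^{\,zS_k-n\widetilde p_k\Lambda_k(z)}.$$

By independence, the product has expectation

$$\prod_{k=1}^K\sum_{z\in F_k}e^{(n_k-n\widetilde p_k)\Lambda_k(z)},$$

which is bounded in $n$ by (3). The upper limit in question is therefore at most $2\varepsilon$, and $\varepsilon$ was arbitrary. $\blacksquare$

**Proof of Proposition 8(b).** Fix $\varepsilon>0$ and put $t_k:=q_k/p_k\in\operatorname{int}(\operatorname{dom}\psi_k)$. We first find, for each $k$, a distribution $\nu_k$ with bounded support and mean $t_k$ such that

$$\frac{d\nu_k}{d\zeta_k}(y)\ \le\ e^{\,\psi_k(t_k)+\varepsilon+z_k(y-t_k)}\qquad\text{for some }z_k\in\mathbb R.\tag{6}$$

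The distribution $\zeta_k$ has mass strictly to the right of $t_k$. Otherwise $\Lambda_k(z)\le zt_k$ for $z\ge0$, and $\psi_k$ would be infinite on $]t_k,\infty[$. Likewise it has mass strictly to the left. For all large $R$, the smooth positive function

$$h_R(z):=\int_{[-R,R]}e^{z(y-t_k)}\,d\zeta_k(y)$$

therefore tends to infinity as $|z|\to\infty$. By monotone convergence,

$$h_R(z)\uparrow e^{\Lambda_k(z)-zt_k}\ge e^{-\psi_k(t_k)}\qquad(R\to\infty).$$

Hence the nested compact sets $\{z:h_R(z)\le e^{-\psi_k(t_k)-\varepsilon}\}$ have empty intersection, and one of them is empty. For that $R$, let $z_k$ minimize $h_R$ and put

$$d\nu_k(y):=\frac{e^{z_k(y-t_k)}}{h_R(z_k)}\,\mathbf 1_{[-R,R]}(y)\,d\zeta_k(y).$$

Then (6) holds, and $h_R'(z_k)=0$ says that $\nu_k$ has mean $t_k$.

Let $\mathbb E'$ denote expectation when the variables of block $k$ are drawn from $\nu_k$ instead of $\zeta_k$, for every $k$. By (6), the joint likelihood ratio is at most $e^{n\rho_n}$, where

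$$\rho_n:=\sum_{k=1}^K\Big(\frac{n_k}n\big(\psi_k(t_k)+\varepsilon\big)+z_k\,\frac{S_k-n_kt_k}n\Big).$$

Consequently,

$$\mathbb E\big[e^{nG(\mathbf X_n)}\big]\ \ge\ \mathbb E'\big[e^{n(G(\mathbf X_n)-\rho_n)}\big].$$

Under the new distribution, the weak law of large numbers and (3) give $\mathbf X_n\to\mathbf Q$ and $\rho_n\to D(\mathbf Q)+\varepsilon$ in probability. Since $G$ is continuous at $\mathbf Q$, the last expectation is at least $\frac12e^{n(G(\mathbf Q)-D(\mathbf Q)-2\varepsilon)}$ for large $n$. As $\varepsilon$ was arbitrary, the claim follows. $\blacksquare$

**Proof of Theorem 4.** In case (a), the continuous function $D-\Phi$ is bounded on $\Omega$, and $\Phi$ attains its infimum. So only (b) needs proof.

In case (b) we have $\Omega\subset\operatorname{dom}D$, and $\mu:=\inf_\Omega\Phi$ is finite with $\mu+c_1\ge0$. Let $Z_n$ be the expectation in (1). Inequality (2) and Proposition 8(a) with $L=\mu+c_1$ give

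$$\limsup_{n\to\infty}\frac1n\log Z_n\le-\mu.$$

Next, put $G:=D-\Phi$ on $\Omega$ and $G:=-\infty$ elsewhere. This function is finite and continuous at every $\mathbf Q\in\operatorname{int}\Omega\subset\operatorname{int}(\operatorname{dom}D)$. For each such point, Proposition 8(b) gives

$$\liminf_{n\to\infty}\frac1n\log Z_n\ge-\Phi(\mathbf Q).$$

By (4) and continuity, $\inf_{\operatorname{int}\Omega}\Phi=\mu$. This proves (1). $\blacksquare$

**Proof of Theorem 10.** We check two properties of the power case and then repeat the preceding proof.

*(i) $J$ is continuous on $\Omega$.* For $\mathbf Q\in\Omega$ and $m>0$ (any real $m$ if $\gamma=2$), the convex function $m\mapsto D(m\mathbf Q)$ has derivative

$$\widetilde c\;\frac{m^{\gamma-1}H-T}{\gamma-1}\quad(\gamma\ne1),\qquad\widetilde c\,(A\log m+I)\quad(\gamma=1).$$

Here $H:=\sum_kq_k^\gamma p_k^{1-\gamma}$, $T:=\sum_kq_k(t_k^{**})^{\gamma-1}$ and $I:=\sum_kq_k\log(q_k/q_k^{**})$, with $0\log0:=0$.

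The minimum over $m\in\mathbb R$ is thus attained at $m(\mathbf Q)=(T/H)^{1/(\gamma-1)}$, respectively $m(\mathbf Q)=e^{-I/A}$. This number depends continuously on $\mathbf Q$, and it is positive if $\gamma\ne2$. If $\gamma=2$, excluding $m=0$ does not change the infimum. So $J(\mathbf Q)=D(m(\mathbf Q)\mathbf Q)$ is finite and continuous. As before, the compact case now reduces to the case $\Phi\ge J-c_1$.

*(ii) $\mathbf X_n\in\operatorname{dom}D$ almost surely.* For $\zeta_k$-almost every $t$, both $]-\infty,t]$ and $[t,\infty[$ have positive mass. If $\delta$ is the smaller mass, then $\Lambda_k(z)\ge zt+\log\delta$ for all $z$, so $\psi_k(t)<\infty$. The claim follows because $\operatorname{dom}\psi_k=\operatorname{dom}\varphi_\gamma$ is closed under sums and positive multiples.

*(iii) The two bounds.* Let $\mu:=\inf_\Omega\Phi\ge-c_1$. Put $G(\mathbf x):=(J-\Phi)(\pi(\mathbf x))$ if $\pi(\mathbf x)\in\Omega$, and $G(\mathbf x):=-\infty$ otherwise. The expectation in the theorem is $Z_n:=\mathbb E[e^{nG(\mathbf X_n)}]$.

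Whenever $\pi(\mathbf x)\in\Omega$, the vector $\mathbf x$ is a nonzero multiple of $\pi(\mathbf x)$, so $J(\pi(\mathbf x))\le D(\mathbf x)$. Therefore $G\le\min\{D,\mu+c_1\}-\mu$, as in (2). By (ii) and Proposition 8(a),

$$\limsup_{n\to\infty}\frac1n\log Z_n\le-\mu.$$

Conversely, let $\mathbf Q$ be a relative interior point of $\Omega$ with positive components. By (4), such points are dense in $\Omega$. Take any $m\ne0$ with $D(m\mathbf Q)<\infty$. No component of $m\mathbf Q$ vanishes, so $m\mathbf Q\in\operatorname{int}(\operatorname{dom}D)$. By (i), $G$ is finite and continuous at $m\mathbf Q$. Proposition 8(b) gives

$$\liminf_{n\to\infty}\frac1n\log Z_n\ge J(\mathbf Q)-\Phi(\mathbf Q)-D(m\mathbf Q).$$

The supremum of the right-hand side over $m$ is $-\Phi(\mathbf Q)$. Taking the supremum over $\mathbf Q$ then gives $-\mu$. $\blacksquare$
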